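\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,theorem,booktabs}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
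\newcommand{\bTh}{\boldsymbol{\Theta}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\bmi}{\boldsymbol{m}_{\beps}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\nt}{{\lfloor nt\rfloor}}
\newcommand{\stoch}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\distr}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newcommand{\distrf}{\stackrel{\mathcal{D}_{\mathrm f}}{\longrightarrow}}
\newcommand{\Dlim}{\mathcal{D}_{\mathrm f}\text{-}\!\lim}
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\numberwithin{equation}{section}

\theoremstyle{change}\theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Cor}[Lem]{Corollary.}

\begin{document}

\begin{center}
{\bfseries\Large On the number of copies in the aggregation of multitype\\[1mm]
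Galton--Watson branching processes with immigration}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A linear statistic of $N$ independent copies of a stationary, subcritical, positively regular multitype Galton--Watson process with immigration is summed over $n$ generations and normed by $\sqrt{nN}$. Only finite means are assumed. Under third moment conditions the limit is known to be a Brownian motion for every growth rate of $N$. We show that this remains true exactly when the statistic has finite variance, and we determine how many copies can be aggregated otherwise. A Brownian limit of the finite dimensional distributions for one copy persists if $N=O(n)$. A functional Brownian limit for one copy persists if $\log N=O(n/\log n)$, and it persists for the finite dimensional distributions if $\log N=O(n)$. A two-type example shows that none of these three ranges can be enlarged. If one copy has a functional Brownian limit and the variance is infinite, then at a critical growth rate the graphs of the aggregates fill a band of constant width around a Brownian path. The results apply to type frequencies, for which the two iterated limits can be different.
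\end{abstract}

\section{Introduction}

In temporal and contemporaneous aggregation one adds up $N$ independent copies of a stationary process over $n$ time units, and asks how the limit depends on the way in which $N$ and $n$ grow. For random-coefficient autoregressive processes there is a critical growth rate, see Pilipauskait\.e and Surgailis \cite{PS} and Pilipauskait\.e et al.\ \cite{PSS}. The relation between iterated and simultaneous limits in panel data is discussed by Phillips and Moon \cite{PM}.

For subcritical multitype Galton--Watson processes with immigration, Barczy, Ned\'enyi and Pap \cite{BNP} found no critical rate. When the offspring and immigration distributions have finite third moments, both iterated limits and the simultaneous limit, taken at any rate, are the same Brownian motion. Their later papers \cite{BNP2,BNP3} give iterated stable limits for single-type processes with regularly varying immigration. The existence of moments of the stationary distribution was settled by Sz\H{u}cs \cite{Sz} and Kevei and Wiandt \cite{KW}.

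We determine how much of the freedom in the rate is left when the moment conditions are dropped. For the whole population vector the answer is short: second moments are necessary and sufficient. The question has more content for a linear combination of the types, because heavy tails that are present in every generation can cancel in the sum over time.

Here is an example. A reception centre has two sites, and newcomers are placed at the first one. Every day each resident leaves with probability $1/2$, and is otherwise sent to one of the two sites at random. The long-run share of the second site is $1/4$, and the empirical share is asymptotically normal for every arrival distribution with finite positive mean. One would expect that pooling the data of $N$ centres can only improve this approximation. In fact, pooling is guaranteed to preserve it precisely when $N=O(n)$.

In general, for subcritical positively regular processes with finite means and the norming $\sqrt{nN}$, we obtain the following ranges.
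\begin{center}
\begin{tabular}{lll}
\toprule
Brownian limit for one copy & Brownian limit for $N$ copies & guaranteed exactly when\\
\midrule
finite dimensional & finite dimensional & $N=O(n)$\\
functional & functional & $\log N=O(n/\log n)$\\
functional & finite dimensional & $\log N=O(n)$\\
\bottomrule
\end{tabular}
\end{center}
In each row, every sequence $N=N_n$ outside the range fails in the reception centre model for a suitable arrival distribution.

Our starting point is the martingale--coboundary decomposition of Gordin \cite{Go}. For a single trajectory it is well known that a square integrable martingale part gives the central limit theorem, while the functional version also requires the maxima of the transfer function to be negligible; see Voln\'y and Samek \cite{VS} and Durieu and Voln\'y \cite{DV}. The autoregressive form of the process and the martingale array of Lemma \ref{mart} come from \cite{BNP}. As far as we know, the criteria and thresholds below for a growing number of copies, and the band limit, are new.

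The paper is organized as follows. Section \ref{MAIN} contains the main results. Theorem \ref{fdd} characterizes finite dimensional convergence along an arbitrary sequence $(N_n)$. Theorem \ref{func} characterizes functional convergence, provided that it holds for one copy or that $N_{n+1}=O(N_n)$. Theorem \ref{band} describes the band, and Theorems \ref{rates} and \ref{sharp} give the table above. Section \ref{SPECIAL} treats type frequencies. The proofs are in Section \ref{PROOFS}.

\section{Aggregation of linear statistics of multitype Galton--Watson processes with immigration}\label{MAIN}

Let $\be_1,\dots,\be_p$ be the standard basis of $\RR^p$. For $\bx\in\RR_+^p$, let $|\bx|$ be the sum of its coordinates. A $p$-type Galton--Watson process with immigration is defined by
\[
 \bX_k=\sum_{i=1}^p\sum_{\ell=1}^{X_{k-1,i}}\bxi^{(i)}_{k,\ell}+\beps_k,\qquad k\in\NN .
\]
Here $\bX_0$, the $\bxi^{(i)}_{k,\ell}$ and the $\beps_k$ are independent $\ZZ_+^p$-valued random vectors, $\bxi^{(i)}_{k,\ell}$ is a copy of $\bxi^{(i)}$, and $\beps_k$ is a copy of $\beps$. Let $\bM$ be the matrix with columns $\EE\bxi^{(i)}$, let $\varrho$ be its spectral radius, and let $\bmi:=\EE\beps$. Throughout the paper we make the standing assumption of \cite{BNP}:
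\begin{equation}\label{A}
 \text{$\bM$ and $\bmi$ are finite},\qquad \bmi\neq\bzero,\qquad \varrho<1,\qquad \text{$\bM$ is primitive.}
\end{equation}
Then there is a unique stationary distribution (Quine \cite{Qu}), and we let $\bX_0$ have this distribution. Its mean $\bmu=(\bI-\bM)^{-1}\bmi$ has positive coordinates.

Fix $\bu\in\RR^p$, and put
\[
 \bw:=(\bI-\bM^\top)^{-1}\bu,\qquad \bv:=\bM^\top\bw,\qquad
 Y_k:=\bu^\top(\bX_k-\bmu),\qquad Z_k:=\bv^\top(\bX_k-\bmu),
\]
\[
 \sigma^2:=\sum_{i=1}^p\mu_i\var(\bw^\top\bxi^{(i)})+\var(\bw^\top\beps)\in[0,\infty].
\]
A superscript $(j)$, $j\in\NN$, refers to the $j$th of a sequence of independent copies of the process. For a sequence $(N_n)_{n\in\NN}$ of positive integers we study
\[
 S^{(N,n)}_t:=\sum_{j=1}^N\sum_{k=1}^{\nt}Y^{(j)}_k,\qquad
 \cS_n(t):=\frac{S^{(N_n,n)}_t}{b_n},\qquad b_n:=\sqrt{nN_n},\qquad t\in\RR_+ .
\]
We write $\distrf$ and $\Dlim$ for convergence of finite dimensional distributions. For processes, $\distr$ is weak convergence in the Skorokhod space $D(\RR_+,\RR)$. Let $W$ be a standard Brownian motion. Under the moment conditions of \cite{BNP}, $\sigma W$ has the law of the scalar product of $\bu$ and the limit process found there.

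For a random variable $\eta$, let $H_\eta(x):=\EE(\eta^2\wedge x)$, $x>0$. We abbreviate
\[
 H:=H_{Y_0},\qquad h:=H_{Z_0}.
\]

\begin{Thm}\label{fdd}
For every sequence $(N_n)$ the following are equivalent:
\begin{itemize}
\item[{\rm(i)}] the finite dimensional distributions of $\cS_n$ converge to those of a stochastically continuous process;
\item[{\rm(ii)}] $\sigma<\infty$ and $\cS_n\distrf\sigma W$;
\item[{\rm(iii)}] $\sigma<\infty$ and $H(nN_n)=o(n)$.
\end{itemize}
\end{Thm}

Since $H(n)=o(n)$, a single copy has a finite dimensional Brownian limit if and only if $\sigma<\infty$. We say that \emph{one copy satisfies the invariance principle} if $\sigma<\infty$ and $n^{-1/2}S^{(1,n)}\distr\sigma W$. Let $\cL$ be the class of random variables $\eta$ with $x^2\PP(|\eta|>x)\to0$ as $x\to\infty$.

\begin{Thm}\label{func}
Suppose that $\sigma<\infty$.
\begin{itemize}
\item[{\rm(i)}] If $Y_0\in\cL$, then for every sequence $(N_n)$,
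\[
 \cS_n\distrf\sigma W\iff H(N_n)=o(n),\qquad
 \cS_n\distr\sigma W\iff H(N_n)=o\Bigl(\frac{n}{\log n}\Bigr).
\]
\item[{\rm(ii)}] If $\cS_n\distr\sigma W$ for some sequence with $N_{n+1}=O(N_n)$, then $Y_0\in\cL$.
\end{itemize}
In particular, one copy satisfies the invariance principle if and only if $Y_0\in\cL$.
\end{Thm}

The next theorem shows how functional convergence breaks down. Let $\Gamma_n\subset\RR^2$ be the polygonal line through the points $(k/n,\cS_n(k/n))$, $k=0,\dots,n$. Convergence of graphs in the Hausdorff metric is treated, for example, in Whitt \cite[Chapter 15]{Wh}.

\begin{Thm}\label{band}
Suppose that one copy satisfies the invariance principle and that
\begin{equation}\label{crit}
 \frac{2h(N_n)\log n}{n}\to a^2\qquad\text{for some $a\in(0,\infty)$.}
\end{equation}
Then $\cS_n\distrf\sigma W$, whereas $\Gamma_n$ converges in distribution, in the Hausdorff metric, to
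\[
 \{(t,y):0\leq t\leq1,\ |y-\sigma W_t|\leq a\}.
\]
In particular, $\sup_{t\leq1}\cS_n(t)$ converges in distribution to $a+\sigma\sup_{t\leq1}W_t$. If $\EE Y_0^2=\infty$, then for every $a\in(0,\infty)$ there is a sequence satisfying \eqref{crit}.
\end{Thm}

\begin{Cor}\label{any}
The following are equivalent:
\begin{itemize}
\item[{\rm(i)}] $\sigma<\infty$ and $\cS_n\distr\sigma W$ for every sequence $(N_n)$;
\item[{\rm(ii)}] $\sigma<\infty$ and $\cS_n\distrf\sigma W$ for every sequence with $N_n\to\infty$;
\item[{\rm(iii)}] $\EE Y_0^2<\infty$;
\item[{\rm(iv)}] $\bu^\top\bM^k\bxi^{(i)}$ and $\bu^\top\bM^k\beps$ are square integrable for all $i$ and $0\leq k<p$.
\end{itemize}
The vector-valued simultaneous limit theorem of {\rm\cite{BNP}} holds if the $\bxi^{(i)}$ and $\beps$ have finite second moments. Otherwise there is no Brownian limit for the vector, with norming $b_n$, along any sequence $(N_n)$.
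\end{Cor}

The condition $\sigma<\infty$ involves only the direction $\bw$, whereas (iv) involves the whole invariant subspace generated by $\bu$. For $p=1$ the two conditions coincide. For $p\geq2$ they may differ, and the following ranges remain valid in the gap between them.

\begin{Thm}\label{rates}
\begin{itemize}
\item[{\rm(i)}] Suppose that $\sigma<\infty$ and $\EE|Y_0|^\alpha<\infty$ for some $\alpha\in[1,2)$; the latter always holds for $\alpha=1$. If $N_n=O(n^{\alpha/(2-\alpha)})$, then $\cS_n\distrf\sigma W$.
\item[{\rm(ii)}] If one copy satisfies the invariance principle and $\log N_n=O(n)$, then $\cS_n\distrf\sigma W$.
\item[{\rm(iii)}] If one copy satisfies the invariance principle and $\log N_n=O(n/\log n)$, then $\cS_n\distr\sigma W$.
\end{itemize}
\end{Thm}

All these ranges are optimal, already for the model of the Introduction. There $p=2$, and
\begin{equation}\label{model}
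 \PP(\bxi^{(i)}=\bzero)=\tfrac12,\quad \PP(\bxi^{(i)}=\be_1)=\PP(\bxi^{(i)}=\be_2)=\tfrac14,\quad
 \beps=\nu\be_1,\quad \bu=(-1,3)^\top,
\end{equation}
where $\nu$ is $\ZZ_+$-valued with $0<\EE\nu<\infty$. Assumption \eqref{A} holds, and
\[
 \bmu=\tfrac12\EE\nu\,(3,1)^\top,\qquad \bw=(0,4)^\top,\qquad \bv=(1,1)^\top,\qquad \sigma^2=6\EE\nu\in(0,\infty).
\]

\begin{Thm}\label{sharp}
Consider the model \eqref{model} and an arbitrary sequence $(N_n)$.
\begin{itemize}
\item[{\rm(i)}] If $\alpha\in[1,2)$ and $N_n/n^{\alpha/(2-\alpha)}$ is unbounded, then $\nu$ can be chosen so that $\EE|Y_0|^\alpha<\infty$, but $\cS_n(1)$ does not converge in distribution to $\cN(0,\sigma^2)$.
\item[{\rm(ii)}] If $(\log N_n)/n$ is unbounded, then $\nu$ can be chosen so that one copy satisfies the invariance principle, but $\cS_n(1)$ does not converge in distribution to $\cN(0,\sigma^2)$.
\item[{\rm(iii)}] If $(\log N_n)(\log n)/n$ is unbounded, then $\nu$ can be chosen so that one copy satisfies the invariance principle, but $\cS_n\distr\sigma W$ fails.
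\end{itemize}
\end{Thm}

\section{A special case: type frequencies}\label{SPECIAL}

In this section we suppose that
\begin{equation}\label{B}
 \text{the $\bxi^{(i)}$ have finite second moments},\qquad \beps=\nu\be_1,\qquad \bu^\top\bmu=0 .
\end{equation}
Since $\bw^\top\bmi=\bu^\top\bmu=0$, we have $\bw^\top\beps=0$. Hence $\sigma<\infty$, however heavy the tail of the integrable variable $\nu$ may be.

The main example is the empirical frequency of type $i$,
\[
 \widehat f_{n,i}:=\frac{\sum_{j\leq N_n}\sum_{k\leq n}X^{(j)}_{k,i}}{\sum_{j\leq N_n}\sum_{k\leq n}|\bX^{(j)}_k|},
\]
which estimates $f_i:=\mu_i/|\bmu|$. Take $\bu:=\be_i-f_i(1,\dots,1)^\top$. By the $L^1$ ergodic theorem,
\[
 b_n(\widehat f_{n,i}-f_i)=\frac{\cS_n(1)}{|\bmu|+o_{\PP}(1)} .
\]
Thus the limit law is $\cN(0,\sigma^2/|\bmu|^2)$ whenever $N_n=O(n)$. Up to a factor $4$, the vector $\bu$ in \eqref{model} is of this form with $i=2$. So Theorem \ref{sharp}(i) shows that this limit law can fail along any sequence outside that range.

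For a power tail we can identify the limits in all regimes. Suppose that $\PP(\nu>x)\sim x^{-\alpha}$ with $\alpha\in(1,2)$. Let $\Lambda_m$, $m\in\ZZ$, be independent copies of the $\alpha$-stable limit of $N^{-1/\alpha}\sum_{j\leq N}(\nu^{(j)}-\EE\nu)$, and put $c_m:=\bv^\top\bM^m\be_1$. Let $\zeta_t$, $t\in\RR_+$, be independent copies of $\sum_{m\geq0}c_m\Lambda_m$, independent of $W$.

\begin{Thm}\label{stable}
Assume \eqref{B} and $\PP(\nu>x)\sim x^{-\alpha}$, $\alpha\in(1,2)$. Let $N_n\to\infty$ and $N_n^{1/\alpha}/b_n\to\lambda\in[0,\infty]$. Then
\begin{align*}
 \cS_n&\distrf\bigl(\sigma W_t+\lambda(\zeta_0-\zeta_t)\bigr)_{t\in\RR_+}&&\text{if $\lambda<\infty$,}\\
 N_n^{-1/\alpha}S^{(N_n,n)}&\distrf(\zeta_0-\zeta_t)_{t\in\RR_+}&&\text{if $\lambda=\infty$.}
\end{align*}
Moreover,
\[
 \Dlim_{N\to\infty}\,\Dlim_{n\to\infty}\frac{S^{(N,n)}}{\sqrt{nN}}=\sigma W,\qquad
 \Dlim_{n\to\infty}\,\Dlim_{N\to\infty}\frac{S^{(N,n)}}{N^{1/\alpha}}=(\zeta_0-\zeta_t)_{t\in\RR_+}.
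\]
\end{Thm}

The transition occurs at $N_n\asymp n^{\alpha/(2-\alpha)}$. In the model \eqref{model} we have $c_m=2^{-m}$, so both iterated limits are non-degenerate, and they differ.

\section{Proofs}\label{PROOFS}

We write $N$ for $N_n$, and $C$ for constants that may change from line to line. A bar denotes centring by the mean, and $\widetilde\eta$ is the difference of two independent copies of $\eta$. Put $Q(\eta,c):=\sup_z\PP(|\eta-z|\leq c)$. Adding an independent summand to $\eta$ does not increase $Q$. Fix $\rho<1$ with $\|\bM^m\|\leq C\rho^m$, and fix $d\in\NN$ such that $\bM^d$ has positive entries.

Let $(\bTh_m)_{m\geq0}$ be the branching process without immigration, started from $\bTh_0=\beps$. Note that $\PP(\Theta_{d,i}\geq1)>0$ for all $i$. Take independent copies $(\bTh^{[\ell]}_m)_{m\geq0}$, $\ell\in\ZZ$, and call the $\ell$th one the \emph{family born at time $\ell$}. We realize the stationary process as
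\[
 \bX_k=\sum_{m\geq0}\bTh^{[k-m]}_m,\qquad k\in\ZZ .
\]
In particular, it is ergodic. Introduce the martingale differences
\[
 \bD_0:=\bTh_0-\bmi,\qquad \bD_m:=\bTh_m-\bM\bTh_{m-1},\qquad
 \bU_k:=\bX_k-\bM\bX_{k-1}-\bmi=\sum_{m\geq0}\bD_m^{[k-m]} .
\]
Then
\begin{equation}\label{MA}
 \overline\bX_k=\sum_{m\geq0}\bM^m\bU_{k-m},\qquad
 \overline\bTh_m=\sum_{k=0}^m\bM^{m-k}\bD_k,\qquad
 \sum_{m\geq0}\EE(\bw^\top\bD_m)^2=\EE(\bw^\top\bU_1)^2=\sigma^2,
\end{equation}
where the first series converges in $L^1$. Since $\bw=\bu+\bv$,
\begin{equation}\label{cob}
 Y_k=\bw^\top\bU_k+Z_{k-1}-Z_k .
\end{equation}
Consequently,
\begin{equation}\label{dec}
 \cS_n(t)=\cM_n(t)+G_0-G_{\nt},\qquad
 \cM_n(t):=\frac1{b_n}\sum_{j\leq N}\sum_{k\leq nt}\bw^\top\bU^{(j)}_k,\qquad
 G_k:=\frac1{b_n}\sum_{j\leq N}Z^{(j)}_k .
\end{equation}

\begin{Lem}\label{mart}
If $\sigma<\infty$, then $\cM_n\distr\sigma W$ for every sequence $(N_n)$.
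\end{Lem}

\noindent{\bf Proof.}
As in \cite{BNP}, order the summands first by $k$ and then by $j$. This gives a martingale difference array. The sum of the conditional variances up to time $t$ is the average of $N$ copies of
\[
 \frac1n\sum_{k\leq nt}\Bigl(\sum_iX_{k-1,i}\var(\bw^\top\bxi^{(i)})+\var(\bw^\top\beps)\Bigr).
\]
This variable tends to $\sigma^2t$ in $L^1$ by the ergodic theorem, hence so does the average. For $\delta>0$, the expectation of the Lindeberg sum is at most
\[
 t\EE\bigl((\bw^\top\bU_1)^2\ind_{\{|\bw^\top\bU_1|>\delta b_n\}}\bigr)\to0 .
\]
These are the two conditions of the functional martingale central limit theorem \cite[Theorem VIII.3.33]{JS}.
\proofend

Write $A_n\approx B_n$ if $A_n-B_n-c_n\stoch0$ for some real constants $c_n$. We use the classical criterion for the weak law of large numbers \cite[Chapter IX]{Pe} in the following form. Let $\bzeta_1,\bzeta_2,\dots$ be independent and identically distributed, and let $k_n\in\NN$ and $\by_n\in\RR^p$ satisfy $k_n\|\by_n\|^2\to0$. Then
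\begin{equation}\label{WLLN}
 \sum_{j\leq k_n}\by_n^\top\bzeta_j\approx0\iff k_n\EE\bigl((\by_n^\top\bzeta_1)^2\wedge1\bigr)\to0 .
\end{equation}
The usual centring at a median can be omitted, because the medians are $O(\|\by_n\|)$.

The next lemma is the main step towards Theorem \ref{fdd}. Without uniform integrability the aggregated process need not follow its conditional mean closely enough, so we replace $\bM$ by a truncated mean matrix.

\begin{Lem}\label{poinc}
If $G_1\approx G_0$, then $G_0\approx0$.
\end{Lem}

\noindent{\bf Proof.}
By \eqref{WLLN}, the claim means that $h(b_n^2)=o(n)$, so it can be checked along subsequences. It is trivial for bounded $N$, so assume that $N\to\infty$. Let $\bX_k^+:=\sum_{j\leq N}\bX_k^{(j)}$ and $\tau(x):=x\ind_{\{|x|\leq1\}}$. Define vectors, depending on $n$, by
\[
 \by_0:=\bv/b_n,\qquad \by_{l+1}:=\bigl(\EE\tau(\by_l^\top\bxi^{(i)})\bigr)_{i=1}^p .
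\]
For fixed $l$ we have $\|\by_l\|=O(1/b_n)$, so $N\|\by_l\|^2\to0$. We prove by induction that for every $l\geq0$,
\begin{equation}\label{ind}
 \by_l^\top\bX_0^+\approx G_0,\qquad
 N\EE\bigl((\by_l^\top\bzeta)^2\wedge1\bigr)\to0\quad\text{for $\bzeta\in\{\beps,\bxi^{(1)},\dots,\bxi^{(p)}\}$.}
\end{equation}

The first relation is clear for $l=0$. Suppose that it holds for $l$. By stationarity, $\by_l^\top\bX_1^+\approx G_1\approx G_0$. Given $\bX_0^+$, the variable $G_0$ is constant, while $\by_l^\top\bX_1^+$ is a sum of independent terms: $X^+_{0,i}$ copies of $\by_l^\top\bxi^{(i)}$ for each $i$, and $N$ copies of $\by_l^\top\beps$. Choose $\gamma>0$ smaller than $1$ and all the $\mu_i$. With probability tending to one, there are at least $\lfloor\gamma N\rfloor$ terms of each kind. Hence, for every $c>0$ and every $\bzeta$ in \eqref{ind}, the sum of $\lfloor\gamma N\rfloor$ independent copies of $\by_l^\top\bzeta$ has $Q(\cdot,c)\to1$. Now \eqref{WLLN} gives the second relation for $l$.

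Since $\EE X^+_{0,i}=N\mu_i$, it follows that, with probability tending to one, applying $\tau$ to the terms of $\by_l^\top\bX_1^+$ changes none of them. Also, the expected conditional variance of the truncated sum tends to zero. Therefore $\by_l^\top\bX_1^+\approx\by_{l+1}^\top\bX_0^+$, which gives the first relation for $l+1$.

Let $E_i:=\{|\by_l^\top\bxi^{(i)}|\leq1\text{ for }0\leq l<p\}$, and let $\bA_n$ be the matrix with columns $\EE(\bxi^{(i)}\ind_{E_i})$. By \eqref{ind}, $\PP(E_i^c)=o(1/N)$, so $\bA_n\to\bM$. For $l<p$, the $i$th coordinate of $\by_{l+1}-\bA_n^\top\by_l$ is
\[
 \EE\bigl(\tau(\by_l^\top\bxi^{(i)})\ind_{E_i^c}\bigr)=o(1/N).
\]
Thus $\by_l=(\bA_n^\top)^l\by_0+o(1/N)$ for $l\leq p$. Write $\det(z\bI-\bA_n)=\sum_{l=0}^pa_{n,l}z^l$. The coefficients are bounded, and the Cayley--Hamilton theorem gives $\sum_la_{n,l}\by_l=o(1/N)$. As $\EE|\bX_0^+|=O(N)$, we obtain
\[
 \det(\bI-\bA_n)\,G_0\approx\sum_{l=0}^pa_{n,l}\by_l^\top\bX_0^+\stoch0 .
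\]
Finally, $\det(\bI-\bA_n)\to\det(\bI-\bM)\neq0$.
\proofend

\noindent{\bf Proof of Theorem \ref{fdd}.}
By \eqref{WLLN}, the condition $H(nN_n)=o(n)$ is equivalent to $\cS_n(1/n)\approx0$.

Assume (iii). The variance of $\cM_n(1/n)$ is $\sigma^2/n$, so \eqref{dec} gives $G_1\approx G_0$. By Lemma \ref{poinc}, $G_0-c_n\stoch0$ for some constants $c_n$. By stationarity, $G_{\nt}-c_n\stoch0$ for each $t$. Now (ii) follows from \eqref{dec} and Lemma \ref{mart}. Clearly (ii) implies (i).

Assume (i), and let $\cS$ be the limit. Put $\delta_n(k):=\EE(|\cS_n(k/n)|\wedge1)$. Stationarity gives $\delta_n(1)\leq\delta_n(k)+\delta_n(k+1)$. We average over $k$ and use bounded convergence. For every $t>0$,
\[
 \limsup_{n\to\infty}\delta_n(1)\leq\limsup_{n\to\infty}\frac2t\int_0^{t+1/n}\delta_n(\lfloor ns\rfloor)\,\mathrm ds
 =\frac2t\int_0^t\EE(|\cS(s)|\wedge1)\,\mathrm ds .
\]
The right-hand side tends to zero as $t\downarrow0$. Hence $\cS_n(1/n)\stoch0$, and $H(nN_n)=o(n)$.

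It remains to show that $\sigma<\infty$. Let $T_m:=\bu^\top(\bTh_0+\dots+\bTh_m)$ and $T:=\lim_mT_m$. We have
\[
 \EE(T\mid\bTh_0,\dots,\bTh_m)=\EE T+\sum_{k\leq m}\bw^\top\bD_k ,
\]
so $\var T=\sigma^2$ in $[0,\infty]$ by \eqref{MA}. For $0\leq m<n$, each of the $N$ families born at time $n-m$ contributes a copy of $T_m$ to $S_1^{(N,n)}$, up to centring. All families are independent. Let $\varphi_n$ be the characteristic function of the sum of $N$ independent copies of $\bu^\top\beps/b_n$. Keeping only $m=0$ and $\sqrt n\leq m<n$, we get
\[
 |\EE e^{\mathrm i\theta\cS_n(1)}|^2\leq|\varphi_n(\theta)|^2
 \exp\Bigl\{-\frac1n\sum_{\sqrt n\leq m<n}b_n^2\,\EE\bigl(1-\cos(\theta\widetilde T_m/b_n)\bigr)\Bigr\}.
\]
Apply Fatou's lemma to the smallest term of the sum. For $\theta\neq0$ this yields
\begin{equation}\label{cf}
 |\EE e^{\mathrm i\theta\cS_n(1)}|^2\leq|\varphi_n(\theta)|^2\bigl(e^{-\theta^2\sigma^2}+o(1)\bigr),
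\end{equation}
where $e^{-\infty}:=0$. The characteristic function of $\cS(1)$ does not vanish near zero, so $\sigma<\infty$.
\proofend

Note that \eqref{cf} holds for every sequence $(N_n)$. If $\cS_n(1)$ converges in distribution to $\cN(0,\sigma^2)$, it forces $|\varphi_n(\theta)|\to1$ for all $\theta$. So, by \eqref{WLLN},
\begin{equation}\label{onedim}
 \cS_n(1)\text{ converges in distribution to }\cN(0,\sigma^2)\quad\Longrightarrow\quad H_{\bu^\top\beps}(nN_n)=o(n).
\end{equation}

We turn to functional convergence. A variable $\eta$ belongs to $\cL$ if and only if $b\EE(|\eta|-b)_+\to0$ as $b\to\infty$. The class $\cL$ is a vector space containing $L^2$. By Jensen's inequality, it is closed under conditional expectations, and it contains $\sum_kc_k\eta_k$ whenever the $\eta_k\in\cL$ are identically distributed and $\sum_k|c_k|<\infty$. For $\eta\in\cL$ and $0<x\leq y$,
\begin{equation}\label{slow}
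 H_\eta(y)-H_\eta(x)=\int_x^y\PP(\eta^2>s)\,\mathrm ds\leq\epsilon(x)\log\frac yx,
\end{equation}
where $\epsilon$ is bounded and $\epsilon(x)\to0$ as $x\to\infty$. Hence $H_\eta(x)=o(\log x)$, and $H_\eta$ is slowly varying unless $\eta=0$. Also
\begin{equation}\label{nN}
 H_\eta(nN_n)-H_\eta(N_n)=O(\log n).
\end{equation}

For $b>0$ consider the convex function $\psi_b(x):=x^2\wedge b^2+2b(|x|-b)_+$, and put $\Psi_b(\eta):=\EE\psi_b(\eta)$. If $\eta\in\cL$, then $\Psi_b(\eta)=H_\eta(b^2)+o(1)$ as $b\to\infty$. We have
\[
 \psi_b(cx)\leq(|c|\vee c^2)\psi_b(x),\qquad \psi_b(x+y)\leq2\psi_b(x)+2\psi_b(y).
\]
Since $|\psi_b'(x+s)-\psi_b'(x)|\leq2\psi_b'(|s|)$, we also have $\psi_b(x+y)\leq\psi_b(x)+\psi_b'(x)y+2\psi_b(y)$. Therefore martingale differences $\eta_k$ satisfy
\begin{equation}\label{vBE}
 \Psi_b\Bigl(\sum_k\eta_k\Bigr)\leq2\sum_k\Psi_b(\eta_k).
\end{equation}
Let $K$ be the span of the vectors $(\bM^\top)^k\bu$, $0\leq k<p$. It is invariant under $\bM^\top$, and it contains $\bw$ and $\bv$.

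\begin{Lem}\label{comp}
There is a constant $C$ such that for all $b>0$, $m\geq0$, $\by\in K$ and $\bzeta\in\{\bX_0,\beps,\bxi^{(1)},\dots,\bxi^{(p)}\}$,
\[
 \Psi_b(\by^\top\overline\bzeta)\leq C(\|\by\|\vee\|\by\|^2)\Psi_b(Y_0),\qquad
 \Psi_b(\bv^\top\overline\bTh_m)\leq C(m+1)\rho^m\Psi_b(Y_0).
\]
If $Y_0\in\cL$, then $Z_0\in\cL$.
\end{Lem}

\noindent{\bf Proof.}
It suffices to prove the first bound for $\by$ in a basis of $K$. We have $\bu^\top\bM^k\overline\bX_0=\EE(Y_k\mid\bX_0)$. This proves the bound for $\bzeta=\bX_0$, by Jensen's inequality, and also the last assertion. Next,
\[
 \by^\top\bU_1=\by^\top\overline\bX_1-(\bM^\top\by)^\top\overline\bX_0,
\]
so $\Psi_b(\by^\top\bU_1)\leq C\Psi_b(Y_0)$. The variables $\by^\top\overline\beps_1$ and $\ind_{\{X_{0,i}\geq1\}}\by^\top\overline\bxi{}^{(i)}_{1,1}$ are conditional expectations of $\by^\top\bU_1$, and $\PP(X_{0,i}\geq1)>0$. This gives the remaining cases.

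For $k\geq1$, apply \eqref{vBE} conditionally on $\bTh_{k-1}$, and use $\EE|\bTh_{k-1}|\leq C\rho^k$. We obtain
\[
 \Psi_b(\by^\top\bD_k)\leq C\rho^k(\|\by\|\vee\|\by\|^2)\Psi_b(Y_0),
\]
which also holds for $k=0$. The second bound follows from \eqref{MA} and \eqref{vBE} with $\by=(\bM^\top)^{m-k}\bv$.
\proofend

Let $\overline\Phi$ be the standard normal tail function. We use Nagaev's non-uniform Berry--Esseen inequality \cite{Na}. If $R$ is the sum of $m$ independent copies of a centred variable with variance $s^2>0$ and third absolute moment $\beta$, then
\begin{equation}\label{Nag}
 \bigl|\PP(R>x)-\overline\Phi\bigl(x/(s\sqrt m)\bigr)\bigr|\leq Cm\beta/x^3,\qquad x>0,
\end{equation}
with an absolute constant $C$.

\begin{Lem}\label{gauss}
Let $\eta\in\cL$ be centred and non-zero, let $R_m$ be the sum of $m$ independent copies of $\eta$, and let $\delta\in(0,1)$. There is a function $e(x)\to0$ such that for all large $x$, uniformly in $m\in\NN$,
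\[
 \overline\Phi\Bigl(\frac{(1+\delta)x}{\sqrt{mH_\eta(x^2)}}\Bigr)-\frac{me(x)}{x^2}
 \leq\PP(R_m>x)\leq
 \overline\Phi\Bigl(\frac{(1-\delta)x}{\sqrt{mH_\eta(x^2)}}\Bigr)+\frac{me(x)}{x^2}.
\]
\end{Lem}

\noindent{\bf Proof.}
Let $\eta':=(-x)\vee(\eta\wedge x)$. Since $\eta$ is centred and belongs to $\cL$,
\[
 e_0(x):=x^2\PP(|\eta|>x)+x|\EE\eta'|+x^{-1}\EE|\eta'|^3\to0,
\]
and $\var\eta'\sim H_\eta(x^2)$. We take $e$ to be a large multiple of $e_0$. The assertion is then trivial if $me_0(x)/x^2\geq\delta/2$. Otherwise $m|\EE\eta'|\leq\delta x/2$. Replacing $\eta$ by $\eta'$ changes $\PP(R_m>x)$ by at most $me_0(x)/x^2$. It remains to apply \eqref{Nag} to $\eta'-\EE\eta'$ at the point $x-m\EE\eta'$, with $\beta\leq8xe_0(x)$.
\proofend

For $\eta\in\cL$ put
\[
 a_n(\eta):=\sqrt{\frac{2H_\eta(b_n^2)\log n}{n}} .
\]
Take $m=N$ and $x=cb_n$ in Lemma \ref{gauss}, with $c>0$ fixed. The error term is $o(1/n)$, and
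\[
 \frac{x}{\sqrt{mH_\eta(x^2)}}\sim\frac{c}{a_n(\eta)}\sqrt{2\log n}.
\]
Since $\overline\Phi(\kappa\sqrt{2\log n})=n^{-\kappa^2+o(1)}$ for $\kappa>0$, we conclude that for centred $\eta\in\cL$, also along subsequences,
\begin{equation}\label{max}
 n\PP(\pm R_N>cb_n)\to
 \begin{cases}0&\text{if $c>\limsup_n a_n(\eta)$,}\\ \infty&\text{if $c<\liminf_n a_n(\eta)$.}\end{cases}
\end{equation}

For $r\in\NN$, split $Z_k$ into the contributions of the $r$ youngest families and of the others:
\[
 Z_k=Z'_{k,r}+Z''_{k,r},\qquad Z'_{k,r}:=\sum_{m<r}\bv^\top\overline\bTh{}^{[k-m]}_m .
\]
Let $G_k=G'_{k,r}+G''_{k,r}$ be the corresponding decomposition of the aggregate.

\begin{Lem}\label{conc}
If $\sigma<\infty$ and $\cS_n\distr\sigma W$, then $n(1-Q(G'_{0,r},c))\to0$ for all $r\in\NN$ and $c>0$.
\end{Lem}

\noindent{\bf Proof.}
The variable $G'_{ir,r}$ is independent of the families born at times at most $(i-1)r$. These families determine $G''_{ir,r}$ and all $G_k$ with $k\leq(i-1)r$. Successive conditioning gives
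\[
 \PP\Bigl(\max_{1\leq i\leq n/r}|G_{ir}-G_{(i-1)r}|\leq c\Bigr)\leq Q(G'_{0,r},c)^{\lfloor n/r\rfloor}.
\]
Both $\cS_n$ and $\cM_n$ converge to a continuous process. By \eqref{dec}, the left-hand side therefore tends to $1$.
\proofend

The next lemma passes from finitely many families to the stationary distribution. The difficulty is that a random sum of centred variables from $\cL$, with an integrable number of terms, need not belong to $\cL$.

\begin{Lem}\label{transfer}
If $Z'_{0,r}\in\cL$ for every $r\in\NN$, then $Z_0\in\cL$.
\end{Lem}

\noindent{\bf Proof.}
Let $K'$ be the span of the vectors $(\bM^\top)^k\bv$, $k\geq0$. By assumption, $\bv^\top\bTh_m\in\cL$ for all $m$. Taking conditional expectations, we get $\by^\top\bTh_m\in\cL$, and hence $\by^\top\bD_m\in\cL$, for all $\by\in K'$ and all $m$. In particular, $\by^\top\beps\in\cL$.

Fix $\by\in K'$ and a type $i$. Let $(R_m)_{m\geq0}$ be a random walk with step $\eta:=\by^\top\overline\bxi{}^{(i)}$. In the notation $R_L$, the index $L$ is independent of the walk. Conditioning $\by^\top\bD_{m+1}$ on $\bTh_m$ and on the offspring of the individuals of type $i$ shows that $R_{\Theta_{m,i}}\in\cL$ for all $m$. Taking $m=d$ and conditioning further on the first step, we get $\eta\in\cL$.

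It suffices to prove that $R_{X_{0,i}}\in\cL$. Indeed, this gives $\by^\top\bU_1\in\cL$ for all $\by\in K'$. In a basis of $K'$, the vectors $(\bM^\top)^m\bv$ have geometrically decaying coordinates, so $Z_0=\sum_m\bv^\top\bM^m\bU_{-m}$ then belongs to $\cL$. We may assume that $\eta\neq0$.

\emph{Step 1: a criterion for random sums.} Put $g:=H_\eta$. Call a variable $L\geq0$ \emph{light} if $\PP(L>z)=o(1/(zg(z)))$ as $z\to\infty$. As $g$ is slowly varying, sums and constant multiples of light variables are light. By Karamata's theorem, a light variable satisfies
\begin{equation}\label{Kar}
 \EE\bigl((L/z)^2\wedge1\bigr)=\frac2{z^2}\int_0^zs\PP(L>s)\,\mathrm ds=o\Bigl(\frac1{zg(z)}\Bigr).
\end{equation}
Let $z=z(x):=x^2/g(x^2)$. This function is continuous and tends to infinity. By \eqref{slow}, $g(z)\sim g(x^2)$, so $x^2\sim zg(z)$. Let $L$ be integrable and $\ZZ_+$-valued. We integrate the bounds of Lemma \ref{gauss}, with $\delta=1/2$, with respect to the law of $L$:
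\[
 \overline\Phi(3/2)\PP(L\geq z)-o(x^{-2})\leq\PP(|R_L|>x)\leq C\EE\bigl((L/z)^2\wedge1\bigr)+o(x^{-2}).
\]
Thus $R_L\in\cL$ if and only if $L$ is light. In particular, every $\Theta_{m,i}$ is light.

\emph{Step 2: the offspring and the immigration are light.} Each individual has a descendant of type $i$ exactly $d$ generations later with probability at least some $q>0$. By the law of large numbers, for large $z$,
\[
 \PP(\Theta_{m+d,i}>qz/2)\geq\tfrac12\PP(|\bTh_m|>z).
\]
So $|\bTh_m|$ is light for every $m$, and in particular $|\beps|$ is light. Since
\[
 \PP(|\bTh_{d+1}|>z)\geq\PP(\Theta_{d,i'}\geq1)\PP(|\bxi^{(i')}|>z),
\]
every $|\bxi^{(i')}|$ is light as well.

\emph{Step 3: the stationary population is light.} By the Perron--Frobenius theorem, $\varrho>0$, and there is a positive vector $\bl$ with $\bl^\top\bM=\varrho\bl^\top$. Let $V_k:=\bl^\top\bX_k$ and $\theta:=\varrho^{-1/2}>1$. Given $\bX_0$, the variable $V_1$ is a sum of $|\bX_0|+1$ independent light variables, with total mean $\varrho V_0+\bl^\top\bmi$. Replace each of them by its minimum with $z$. If $V_1>z$, the new sum is at least $z$. On the event $\{V_0\leq\theta z\}$ its conditional mean is at most $\sqrt\varrho\,z+\bl^\top\bmi$. Chebyshev's inequality, \eqref{Kar} and $\EE|\bX_0|<\infty$ now give
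\[
 \PP(V_1>z,\ V_0\leq\theta z)=o\bigl(1/(zg(z))\bigr).
\]
By stationarity,
\[
 \PP(V_0>z)\leq\PP(V_0>\theta z)+o\bigl(1/(zg(z))\bigr).
\]
Sum this inequality over $z,\theta z,\theta^2z,\dots$ Since $g$ is non-decreasing, $V_0$ is light. Hence $X_{0,i}$ is light, and Step 1 completes the proof.
\proofend

\noindent{\bf Proof of Theorem \ref{func}.}
(i) The first equivalence follows from Theorem \ref{fdd} and \eqref{nN}.

By Lemma \ref{comp}, $Z_0\in\cL$. Hence its conditional expectations $Z'_{0,r}$ and $Z''_{0,r}$ are in $\cL$ too. Lemma \ref{comp} and \eqref{cob} give, for $b\geq1$,
\begin{equation}\label{hH}
 h(b^2)\leq C\Psi_b(Y_0)\leq C(H(b^2)+1)\leq C(h(b^2)+1).
\end{equation}
In view of \eqref{nN}, the condition $H(N_n)=o(n/\log n)$ is thus equivalent to $a_n(Z_0)\to0$.

If $a_n(Z_0)\to0$, then \eqref{max} and a union bound show that $\max_{0\leq k\leq nt}|G_k|\stoch0$ for every $t$. Hence $\cS_n\distr\sigma W$ by \eqref{dec} and Lemma \ref{mart}.

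For the converse, we first compare $Z_0$ with its two parts. By \eqref{vBE}, Lemma \ref{comp} and \eqref{hH},
\[
 H_{Z''_{0,r}}(b^2)\leq C\sum_{m\geq r}(m+1)\rho^m\,(h(b^2)+1).
\]
Moreover, $\eta\mapsto H_\eta(b^2)^{1/2}$ is subadditive. So there are constants $\kappa_r\to0$ such that, whenever $h(b_n^2)\geq1$,
\begin{equation}\label{split}
 a_n(Z''_{0,r})\leq\kappa_ra_n(Z_0),\qquad a_n(Z'_{0,r})\geq(1-\kappa_r)a_n(Z_0).
\end{equation}
Suppose that $a_n(Z_0)\geq2c>0$ along a subsequence. Then $h(b_n^2)\to\infty$ along it. Choose $r$ with $\kappa_r<1/2$. By \eqref{split} and \eqref{max}, $n\PP(\pm G'_{0,r}>c)\to\infty$ along the subsequence. A closed interval of length $2c$ is disjoint from $(c,\infty)$ or from $(-\infty,-c)$. Thus $n(1-Q(G'_{0,r},c))\to\infty$, and Lemma \ref{conc} excludes $\cS_n\distr\sigma W$.

(ii) Fix $r$. By L\'evy's inequality for independent symmetric variables and Lemma \ref{conc},
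\[
 1-\bigl(1-\PP(|\widetilde{Z}'_{0,r}|>b_n)\bigr)^N\leq2\PP(|\widetilde{G}'_{0,r}|>1)\leq4\bigl(1-Q(G'_{0,r},1/2)\bigr)=o(1/n).
\]
Hence $b_n^2\PP(|\widetilde{Z}'_{0,r}|>b_n)\to0$. Since $b_n\to\infty$ and $b_{n+1}=O(b_n)$, this implies $\widetilde{Z}'_{0,r}\in\cL$. Taking a conditional expectation, we get $Z'_{0,r}\in\cL$. By Lemma \ref{transfer}, $Z_0\in\cL$, and \eqref{cob} gives $Y_0\in\cL$.
\proofend

\noindent{\bf Proof of Theorem \ref{band}.}
By Theorem \ref{func} and \eqref{hH}, we have $Y_0\in\cL$ and $\cS_n\distrf\sigma W$. By \eqref{nN}, $a_n(Z_0)\to a$. From \eqref{vBE},
\[
 \Psi_1(G_0)\leq2\Psi_{b_n}(Z_0)/n\to0,
\]
so $G_0\stoch0$. By \eqref{max}, \eqref{split} and a union bound,
\[
 \max_{0\leq k\leq n}|G_k|\leq a+o_{\PP}(1),\qquad
 \max_{0\leq k\leq n}|G''_{k,r}|\leq\kappa_ra+o_{\PP}(1).
\]
The variables $G'_{ir,r}$, $i\in\NN$, are independent and identically distributed. So, for $0\leq s<t\leq1$ and large $r$, \eqref{max} and \eqref{split} also give
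\[
 \max_{ns\leq k\leq nt}(\pm G'_{k,r})\geq(1-\kappa_r)a-o_{\PP}(1).
\]
Letting $r\to\infty$, we obtain
\begin{equation}\label{fill}
 \max_{ns\leq k\leq nt}(\pm G_k)\stoch a,\qquad 0\leq s<t\leq1 .
\end{equation}

Let $\widehat\cS_n$ and $\widehat\cM_n$ be the linear interpolations of $\cS_n$ and $\cM_n$ between the times $k/n$. For $f\in C[0,1]$ put
\[
 B(f):=\{(t,y):0\leq t\leq1,\ |y-f(t)|\leq a\}.
\]
By \eqref{dec} and \eqref{fill}, $\Gamma_n$ lies within distance $o_{\PP}(1)$ of $B(\widehat\cM_n)$. Now divide $[0,1]$ into $q$ equal intervals. On each of them, the continuous function $\widehat\cS_n-\widehat\cM_n$ comes within $o_{\PP}(1)$ of both $-a$ and $a$, and it takes all intermediate values. Hence every point of $B(\widehat\cM_n)$ lies within distance
\[
 1/q+\sup_{|t-s|\leq1/q}|\widehat\cM_n(t)-\widehat\cM_n(s)|+o_{\PP}(1)
\]
of $\Gamma_n$. Since $\widehat\cM_n$ converges weakly to $\sigma W$ in $C[0,1]$ and $q$ is arbitrary, the Hausdorff distance between $\Gamma_n$ and $B(\widehat\cM_n)$ tends to zero in probability. The map $B$ is continuous, and the claimed convergences follow.

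Finally, if $\EE Y_0^2=\infty$, then $h$ is unbounded by \eqref{hH}. As $h(N+1)-h(N)\leq1$, the least $N_n$ with $h(N_n)\geq a^2n/(2\log n)$ satisfies \eqref{crit}.
\proofend

\noindent{\bf Proof of Corollary \ref{any}.}
Letting $b\to\infty$ in Lemma \ref{comp} shows that (iii) implies (iv). Under (iv), $\sigma<\infty$ because $\bw\in K$. Moreover, $\EE(\by^\top\bU_1)^2\leq C\|\by\|^2$ for $\by\in K$, so (iii) follows from \eqref{MA}. Then $Y_0\in\cL$ and $H$ is bounded, so Theorem \ref{func} gives (i). Clearly (i) implies (ii). If (iii) fails, choose $N_n\to\infty$ with $H(nN_n)\geq n$. Then (ii) fails by Theorem \ref{fdd}.

Under second moment conditions, the proof of Lemma \ref{mart} applies to the vectors $\bU_k$. In each coordinate, the boundary terms in \eqref{dec} are uniformly negligible by the proof of Theorem \ref{func}. This gives the vector-valued theorem. Conversely, a Brownian limit for the vector forces $\sigma<\infty$ for every $\bu$, and hence for every $\bw$. This means that all second moments are finite.
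\proofend

\noindent{\bf Proof of Theorem \ref{rates}.}
In case (i), dominated convergence gives $H(x)=o(x^{1-\alpha/2})$. Since $nN_n=O(n^{2/(2-\alpha)})$, we get $H(nN_n)=o(n)$, and Theorem \ref{fdd} applies. In cases (ii) and (iii), $Y_0\in\cL$ by Theorem \ref{func}. So $H(x)=o(\log x)$, and Theorem \ref{func}(i) applies.
\proofend

For the last two proofs, assume \eqref{B}; it holds in the model \eqref{model}. Write $\beps_k=\nu_k\be_1$. The vector $\bU_k-\overline\nu_k\be_1$ is centred, and its second moment is at most $C\EE|\bX_0|<\infty$. By \eqref{MA}, for every $\by\in\RR^p$,
\begin{equation}\label{lin}
 \by^\top\overline\bX_k=\sum_{m\geq0}(\by^\top\bM^m\be_1)\,\overline\nu_{k-m}+(\text{a centred square integrable variable}).
\end{equation}

\noindent{\bf Proof of Theorem \ref{sharp}.}
By \eqref{lin}, $\EE\nu^\alpha<\infty$ implies $\EE|Y_0|^\alpha<\infty$, and $\nu\in\cL$ implies $Y_0\in\cL$. We have $\bu^\top\beps=-\nu$, and $Y_1+\nu_1$ is independent of $\nu_1$. Choose $C_0$ with $\PP(|Y_1+\nu_1|\leq C_0)\geq1/2$. On this event, $\nu_1^2\wedge x\leq2(Y_1^2\wedge x)+2C_0^2$. Hence
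\begin{equation}\label{low}
 H_\nu(x)\leq4H(x)+2C_0^2,\qquad x>0 .
\end{equation}

(i) We have $b_n^\alpha/N_n=(n^{\alpha/(2-\alpha)}/N_n)^{1-\alpha/2}$. So there is a subsequence with $\sum_kb_{n_k}^\alpha/N_{n_k}\leq1$. Take disjoint events $E_k$ of probabilities $1/N_{n_k}$, and put
\[
 \nu:=\sum_k\lceil b_{n_k}\rceil\ind_{E_k}.
\]
Then $\EE\nu^\alpha<\infty$ and $H_\nu(n_kN_{n_k})\geq n_k$. The assertion follows from \eqref{onedim}.

(ii) and (iii). Let $g_n:=n$ in case (ii), and $g_n:=n/\log n$ in case (iii). Choose a subsequence along which $N_{n_k}$ increases strictly and $\log N_{n_k}\geq k^2g_{n_k}$. Define the law of $\nu$ by
\[
 \PP(\nu\geq j):=\frac1{k(j)j^2},\qquad k(j):=\min\{k\in\NN:j^2\leq N_{n_k}\},\qquad j\in\NN .
\]
Since $k(j)$ increases to infinity, this is a distribution, and $\nu\in\cL$. By Theorem \ref{func}, one copy satisfies the invariance principle. On the other hand,
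\[
 H_\nu(N_{n_k})\geq\sum_{j^2\leq N_{n_k}}(2j-1)\PP(\nu\geq j)\geq\frac1k\sum_{j^2\leq N_{n_k}}\frac1j
 \geq\frac{\log N_{n_k}}{2k}\geq\frac k2\,g_{n_k}.
\]
Now (ii) follows from \eqref{onedim}, and (iii) follows from \eqref{low} and Theorem \ref{func}(i).
\proofend

\noindent{\bf Proof of Theorem \ref{stable}.}
Put
\[
 F_k:=N^{-1/\alpha}\sum_{j\leq N}Z_k^{(j)},\qquad \Lambda_{N,k}:=N^{-1/\alpha}\sum_{j\leq N}\overline\nu{}^{(j)}_k .
\]
By \eqref{lin},
\begin{equation}\label{F}
 F_k=\sum_{m\geq0}c_m\Lambda_{N,k-m}+O_{L^2}(N^{1/2-1/\alpha}).
\end{equation}
The $\Lambda_{N,k}$, $k\in\ZZ$, are independent, and each converges in distribution to $\Lambda_0$ as $N\to\infty$. Since $\Psi_b(\overline\nu)=O(b^{2-\alpha})$, inequality \eqref{vBE} with $b=N^{1/\alpha}$ gives $\sup_N\EE|\Lambda_{N,0}|<\infty$. So cutting the series in \eqref{F} at $m<r$ causes an $L^1$ error of order $\rho^r$, uniformly in $N$ and $k$.

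Fix $0=t_0<t_1<\dots<t_q$. For large $n$, the cut series at the times $\lfloor nt_i\rfloor$ depend on disjoint sets of birth times, each of size $r$. By \eqref{MA}, the families born at these times contribute to each $\cM_n(t_i)$ a centred variable of variance at most $(q+1)r\sigma^2/n$. The rest of $\cM_n$ is independent of these families. Let first $n\to\infty$ and then $r\to\infty$. By Lemma \ref{mart},
\[
 \bigl(\cM_n(t_i),F_{\lfloor nt_i\rfloor}\bigr)_{i=0}^q\quad\text{converges in distribution to}\quad
 \bigl(\sigma W_{t_i},\zeta_{t_i}\bigr)_{i=0}^q .
\]
Both simultaneous limits now follow from
\[
 S_t^{(N,n)}=b_n\cM_n(t)+N^{1/\alpha}(F_0-F_{\nt}).
\]

For fixed $N$, Theorem \ref{fdd} gives $(nN)^{-1/2}S^{(N,n)}\distrf\sigma W$ as $n\to\infty$. This proves the first iterated limit. For fixed $n$, the martingale term of $S_t^{(N,n)}$ is $O_{L^2}(\sqrt N)$. By \eqref{F}, as $N\to\infty$,
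\[
 N^{-1/\alpha}S^{(N,n)}\distrf\Bigl(\sum_{m\geq0}c_m(\Lambda_{-m}-\Lambda_{\nt-m})\Bigr)_{t\in\RR_+}.
\]
Cutting the series as above and letting $n\to\infty$ gives the second iterated limit.
\proofend

\begin{thebibliography}{99}

\bibitem{BNP} M.~Barczy, F.~K. Ned\'enyi, and G.~Pap. On aggregation of multitype Galton--Watson branching processes with immigration. {\em Mod. Stoch. Theory Appl.}, 5(1):53--79, 2018. arXiv:1711.04099.

\bibitem{BNP2} M.~Barczy, F.~K. Ned\'enyi, and G.~Pap. On aggregation of subcritical Galton--Watson branching processes with regularly varying immigration. arXiv:1906.00373.

\bibitem{BNP3} M.~Barczy, F.~K. Ned\'enyi, and G.~Pap. Convergence of partial sum processes to stable processes with application for aggregation of branching processes. arXiv:1906.04999.

\bibitem{DV} O.~Durieu and D.~Voln\'y. Comparison between criteria leading to the weak invariance principle. {\em Ann. Inst. Henri Poincar\'e Probab. Stat.}, 44(2):324--340, 2008.

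\bibitem{Go} M.~I. Gordin. The central limit theorem for stationary processes. {\em Dokl. Akad. Nauk SSSR}, 188:739--741, 1969.

\bibitem{JS} J.~Jacod and A.~N. Shiryaev. {\em Limit Theorems for Stochastic Processes}. Springer, Berlin, second edition, 2003.

\bibitem{KW} P.~Kevei and P.~Wiandt. Moments of the stationary distribution of subcritical multitype Galton--Watson processes with immigration. arXiv:2002.08848.

\bibitem{Na} S.~V. Nagaev. Some limit theorems for large deviations. {\em Theory Probab. Appl.}, 10(2):214--235, 1965.

\bibitem{Pe} V.~V. Petrov. {\em Sums of Independent Random Variables}. Springer, Berlin, 1975.

\bibitem{PM} P.~C.~B. Phillips and H.~R. Moon. Linear regression limit theory for nonstationary panel data. {\em Econometrica}, 67(5):1057--1111, 1999.

\bibitem{PSS} V.~Pilipauskait\.e, V.~Skorniakov, and D.~Surgailis. Joint temporal and contemporaneous aggregation of random-coefficient AR(1) processes with infinite variance. {\em Adv. in Appl. Probab.}, 52(1):237--265, 2020.

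\bibitem{PS} V.~Pilipauskait\.e and D.~Surgailis. Joint temporal and contemporaneous aggregation of random-coefficient AR(1) processes. {\em Stochastic Process. Appl.}, 124(2):1011--1035, 2014.

\bibitem{Qu} M.~P. Quine. The multi-type Galton--Watson process with immigration. {\em J. Appl. Probability}, 7:411--422, 1970.

\bibitem{Sz} G.~Sz\H{u}cs. Ergodic properties of subcritical multitype Galton--Watson processes. arXiv:1402.5539.

\bibitem{VS} D.~Voln\'y and P.~Samek. On the invariance principle and the law of iterated logarithm for stationary processes. In {\em Mathematical Physics and Stochastic Analysis (Lisbon, 1998)}, pages 424--438. World Scientific, 2000.

\bibitem{Wh} W.~Whitt. {\em Stochastic-Process Limits}. Springer, New York, 2002.

\end{thebibliography}

\end{document}
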